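# Curvature Obstructs Global Optimization by Additive Perturbation in Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Feng, Zhang and Lavaei add a state-independent perturbation to a projected gradient flow with a constraint-restoring term, in order to dislodge it from poor local minima. Without constraints, such a perturbation can find the global minimum without knowing the objective, as simulated annealing shows. We ask whether the weakest form of this property survives under constraints: can one perturbation, designed with full knowledge of two objectives, solve both? Under a transversality condition and for a nondecreasing restoring gain, we prove that this is always possible if and only if the feasible set is affine or the gain tends to infinity. For a curved feasible set and a constant gain, we construct, for every $N$, a list of $N$ objectives of which any perturbation solves at most one. This holds for every amplitude, noise law and cooling schedule, and it persists under small changes of the objectives. Two examples exhibit the obstruction on a parabola and show that the transversality condition cannot be dropped.**

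## I. Introduction

A classical way to treat equality constraints is to follow the projected gradient while a Newton term removes the constraint violation [15], [13]. Closely related dynamics are now known as landing methods [1]; see [6] for the history. Feng, Zhang and Lavaei [5] add a perturbation $w(t)$ to this flow and give conditions for leaving or remaining near a local minimum. In their experiments on a parabola, the chance of reaching the global minimum depends on how $w$ is tuned.

In the unconstrained case, slowly cooled additive white noise finds the global minimum of a large class of objectives [4]. Annealing also works on compact manifolds [8], and landing dynamics converge exponentially to the constrained Gibbs law [10]. These constrained results use noise that is tangent at the current state. They leave open what can be achieved by a perturbation that does not depend on the state.

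We study this through a simple test. The designer knows the constraints, the gain, the initial point and a finite list of objectives, and must supply one signal that solves every problem on the list. Any noise that finds global minima with probability tending to one passes this test, by a union bound. We determine when the test can be passed. When it cannot, at a constant gain, no noise does better on a suitable list than guessing the objective. If, in addition, some variable does not enter the constraints, then arbitrarily slight curvature makes the failed runs arbitrarily poor relative to their starting value.

The closest earlier idea is Landauer's observation that state-dependent noise intensity changes the relative occupation of potential wells [12]. That is a statement about a given thermal noise, and it does not exclude compensation by another noise. Our obstruction holds for every forcing path. Steering several systems by one input is the subject of ensemble control, where generic finite ensembles of driftless systems are controllable [2]. Our ensembles instead preserve an order, as monotone control systems do [3]. The new step is to show that curvature lets this order be set against the order of the global minimizers. We know of no earlier lower bound for these dynamics that covers all additive perturbations. The positive half of our characterization uses classical tools: Gibbs concentration, the support theorem [14], and projection along a fast flow [11].

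Section II gives the model and states the characterization. Section III converts curvature into objectives with prescribed dynamics along one coordinate. Sections IV and V prove the negative and positive results. Section VI contains the examples, and Section VII concludes.

## II. Dynamical System Model with a Shared Perturbation

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=0, \tag{1}$$
where $g:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. The following assumption is in force throughout.

**Assumption 1.** *The map $g$ is smooth, its Jacobian $J_g$ has rank $m$ everywhere, and $M=g^{-1}(0)$ is nonempty and connected.*

Put $Q=J_g^T(J_gJ_g^T)^{-1}$, and let $P=I-QJ_g$ be the orthogonal projection onto $\ker J_g$. The vector field of [5] is
$$U^f_\alpha(x)=-P(x)\nabla f(x)-\alpha Q(x)g(x). \tag{2}$$
We allow a continuous *gain* $\alpha(t)\ge0$ and write the perturbed system as
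$$x(t)=x(0)+\int_0^tU^f_{\alpha(s)}(x(s))\,ds+W(t). \tag{3}$$
A *perturbation* is any locally bounded measurable $W$ with $W(0)=0$. The model of [5] is the case $W=\int w$. Sample paths of Brownian and Lévy noise are also included. Since $x-W$ solves a Carathéodory equation, (3) has a unique maximal solution. A statement such as $x(t)\in\Sigma$ includes the assertion that the solution exists up to time $t$.

**Definition 1.** *A smooth function $f$ is admissible if:*

- *$f(x)\to\infty$ as $\|x\|\to\infty$, and $e^{-f}$ is integrable for the surface measure of $M$;*
- *$f|_M$ has a unique global minimizer $x^*$, at which its Hessian is positive definite.*

**Definition 2.** *A list of admissible objectives $f_1,\dots,f_N$ with initial points $p_1,\dots,p_N\in M$ is jointly solvable if there is one perturbation $W$ for which the corresponding solutions of (3) satisfy $x_j(t)\to x_j^*$ for all $j$.*

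The transversality condition asks for a direction that stays away from the normal spaces.

**Assumption 2.** *At least one of the following holds:*

1. *there is a unit vector $\ell$ with $\inf_{x\in\mathbb R^n}\|P(x)\ell\|>0$;*
2. *$g(s,x')=s-h(x')$ on $\mathbb R\times\mathbb R^{n-1}$, where $\|\nabla h(x')\|\le C(1+\|x'\|)$.*

**Remark 1.** *Case 1 holds whenever some variable does not enter the constraints. It also holds for $g(x',x'')$ when $\partial_{x''}g$ is invertible and $(\partial_{x''}g)^{-1}\partial_{x'}g$ is bounded. Case 2 contains the parabola used in [5].*

**Theorem 1.** *Suppose that Assumption 2 holds and the gain is nondecreasing. The following are equivalent:*

- *(a) every finite list is jointly solvable;*
- *(b) every list of two objectives with a common initial point is jointly solvable;*
- *(c) $M$ is an affine subspace, or $\alpha(t)\to\infty$.*

The proof is completed at the end of Section V.

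## III. Curvature and Its Effect on a Linear Coordinate

Call a unit vector $\ell$ *free* if $\inf_x(1+\|x\|)\|P(x)\ell\|>0$. For such a vector, define
$$\rho=\|P\ell\|^{-2}\ge1,\qquad X=\rho P\ell,\qquad b=\langle\ell,Qg\rangle .$$
The field $X$ grows at most linearly, so its flow $\Phi$ is complete. The flow preserves $g$, and $\langle\ell,X\rangle=1$. Hence $(y,\xi)\mapsto\Phi_y(\xi)$ is a diffeomorphism from $\mathbb R\times\ell^\perp$ onto $\mathbb R^n$.

In these coordinates, $y=\langle\ell,x\rangle$, $X=\partial_y$, and $M=\mathbb R\times S$ with $S=M\cap\ell^\perp$. Moreover,
$$\langle\ell,U^f_\alpha\rangle=-\rho^{-1}\partial_yf-\alpha b,\qquad b=0\ \text{ on }M. \tag{4}$$
Thus the motion of $y$ is governed by $\rho^{-1}\partial_yf$, whereas the ranking of the minima is governed by $\partial_yf$. The next definition measures this discrepancy.

**Definition 3.** *Let $N\ge2$ and $0<\kappa<1$. The map $g$ is $(N,\kappa)$-distorted if there are a free $\ell$, a point $\xi_0\in S$ and numbers $a_1<\dots<a_N$ such that $r=\rho(\cdot,\xi_0)$ satisfies*
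$$r(a_j+a_k)<\kappa\sqrt{r(2a_j)\,r(2a_k)}\qquad\text{for all }j\ne k. \tag{5}$$

**Lemma 1.** *Suppose that $M$ is not affine, and let $N\ge2$.*

1. *Under Assumption 2, $g$ is $(N,\kappa)$-distorted for some $\kappa<1$.*
2. *If some variable does not enter $g$, then $g$ is $(N,\kappa)$-distorted for every $\kappa\in(0,1)$.*

*Proof.* Since $M$ is closed, connected and not affine, its second fundamental form $\mathrm{II}$ is nonzero somewhere. On $M$, the function $\langle\ell,\cdot\rangle$ has gradient $P\ell$ and Hessian $\langle\ell,\mathrm{II}\rangle$. The derivative of $\|P\ell\|^2$ along $P\ell$ at $x\in M$ is therefore $2q_x(\ell)$, where
$$q_x(\ell)=\langle\ell,\mathrm{II}_x(P\ell,P\ell)\rangle$$
is a homogeneous cubic polynomial in $\ell$.

For part 1, we first find $x\in M$ and a free $\ell$ with $q_x(\ell)\ne0$. In case 1 of Assumption 2, choose $x$ and a tangent vector $v$ with $\mathrm{II}_x(v,v)\ne0$. Then
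$$q_x\big(v+\mathrm{II}_x(v,v)\big)=\|\mathrm{II}_x(v,v)\|^2>0.$$
The unit vectors with $\inf\|P\ell\|>0$ form a nonempty open subset of the sphere, on which $q_x$ cannot vanish identically.

In case 2, every $\ell$ orthogonal to the $s$-axis satisfies $\|P\ell\|\ge(1+\|\nabla h\|^2)^{-1/2}\|\ell\|$. So the unit vectors of this subspace are free, and $P$ maps the subspace onto the tangent space. Since $h$ is not affine, there is a point where both $\nabla h$ and $\nabla^2h$ are nonzero. With $\mathbf n$ the unit normal there,
$$q_x(\ell)=\langle\ell,\mathbf n\rangle\,\langle\mathbf n,\mathrm{II}_x(P\ell,P\ell)\rangle$$
is a product of two nonzero polynomials on the subspace.

In both cases, $\log r$ is nonconstant along the orbit of $X$ through $x$. It is nonnegative on all of $\mathbb R$, so it is not concave. Hence $(\log r)''>0$ on some interval. Any points $2a_1<\dots<2a_N$ of that interval satisfy (5) for some $\kappa<1$.

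For part 2, let $e$ be the direction of the unused variable, so that $Pe=e$. Choose $p\in M$ and a unit normal $\nu$ at $p$ such that $\langle\nu,\mathrm{II}_p\rangle$ has a negative eigenvalue. This form is the linearization of the field $P\nu$ on $M$ at its zero $p$. By the stable manifold theorem, a nonconstant orbit of $P\nu$ converges to $p$.

Parametrize this orbit by $y=\langle\nu,x\rangle<y_+:=\langle\nu,p\rangle$. Then $r_0(y)=\|P\nu\|^{-2}$ tends to infinity as $y\uparrow y_+$. Choose $2a_1<\dots<2a_N<y_+$ successively. For fixed $j<k$, letting $2a_k\uparrow y_+$ keeps $r_0(a_j+a_k)$ bounded while $r_0(2a_k)\to\infty$. We can therefore arrange (5) for $r_0$.

Finally, set $\ell=\nu\cos\epsilon+e\sin\epsilon$. This unit vector is free, because $\|P\ell\|\ge\langle P\ell,e\rangle=\sin\epsilon$. As $\epsilon\downarrow0$, its field $X$ converges smoothly to $P\nu/\|P\nu\|^2$ near the compact piece of orbit used above. The strict inequalities (5) persist for small $\epsilon$. □

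Fix the data of Definition 3, and put
$$\mathcal I=[2a_1-1,\,2a_N+1],\qquad \Gamma=\mathcal I\times\{\xi_0\}\subset M .$$
The next lemma constructs objectives whose drifts along $\ell$ are translates of one function. The $j$th drift is shifted by $a_j$, while the $j$th global minimizer is shifted by about $2a_j$.

**Lemma 2.** *Let $g$ be $(N,\kappa)$-distorted and let $A\ge0$. There are a smooth $u:\mathbb R\to\mathbb R$, a number $\eta_0\in(0,1]$ and a positive $\delta<\frac12\min_k(a_{k+1}-a_k)$ with the following property. Let $1\le j\le N$, and let $\beta$ be a smooth function with $|\beta|\le1+A|b|$ whose restriction to $M$ is a constant $\eta\in[-\eta_0,\eta_0]$. Then there is an admissible $f$ with*
$$-\rho^{-1}\partial_yf=u(y-a_j)+\beta\quad\text{on }\mathbb R^n. \tag{6}$$
*Its minimizer lies in $\Gamma\cap\Sigma_j$, where $\Sigma_j=\{x:|\langle\ell,x\rangle-2a_j|<\delta\}$, and*
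$$\min_Mf=0,\qquad \inf_{M\setminus\Sigma_j}f\ge(1-\kappa)\max_\Gamma f>0. \tag{7}$$

*Proof. Step 1: the function $u$ and a growth bound.* Choose a continuous $\Lambda(x)\ge\|x\|$ with $\int_Me^{-\Lambda}<\infty$, and set
$$E(y,\xi)=\Lambda(y,\xi)+\int_{\operatorname{conv}(\mathcal I\cup\{y\})}\big(1+A|b(s,\xi)|\big)\rho(s,\xi)\,ds .$$
Let $H(R)$ be the maximum of $E$ over $|y|,\|\xi\|\le R$. Then $E\le H(|y|)+H(\|\xi\|)$. Choose a smooth convex $V_\infty$ that vanishes on an interval containing all the sets $\mathcal I-a_j$ and satisfies $V_\infty(y-a_j)\ge H(|y|)$ for all $j$ and all large $|y|$.

Let $\chi(z)=\exp(-z^2/(1-z^2))$ for $|z|<1$, and $\chi(z)=0$ otherwise. For a small $\delta<1$, define
$$V(z)=V_\infty(z)-\sum_{k=1}^N r(2a_k)^{-1/2}\,\chi\Big(\frac{z-a_k}{\delta}\Big),\qquad u=-V'.$$
Given $y_*\in\mathcal I$, put
$$G(y,\xi)=\int_{y_*}^y\big(V'(s-a_j)-\beta(s,\xi)\big)\rho(s,\xi)\,ds .$$
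Every function $G+\phi(\xi)$ solves (6).

Since $\rho\ge1$, the term $V_\infty'$ contributes at least $V_\infty(y-a_j)$ to $G$. The term $\beta$ contributes at least $\Lambda-E$. The bumps are supported in $s\in\mathcal I$, so their contribution is bounded by a continuous function of $\xi$. Consequently,
$$G(y,\xi)\ge\Lambda(y,\xi)-C_1(\xi), \tag{8}$$
where $C_1$ is continuous and does not depend on $\beta$ or $y_*$.

*Step 2: the values along $\xi=\xi_0$.* Let $G_0$ be $G(\cdot,\xi_0)$ for $\beta=0$ and $y_*=2a_j$, and put $D_j=r(2a_j)^{1/2}$. Integration by parts gives, uniformly on $\mathcal I$,
$$G_0(y)=D_j-\sum_{k=1}^N\frac{r(a_j+a_k)}{r(2a_k)^{1/2}}\,\chi\Big(\frac{y-a_j-a_k}{\delta}\Big)+O(\delta).$$
The bumps have disjoint supports. The coefficient of the $j$th is $D_j$, and by (5) all other coefficients are less than $\kappa D_j$. Outside $\mathcal I$, the function $G_0$ does not decrease as $y$ moves away from $\mathcal I$. We may thus fix $\delta$ so small that, for every $j$,
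$$\inf_{|y-2a_j|\ge\delta}G_0>(1-\kappa)\max_{\mathcal I}G_0>0. \tag{9}$$
For $|y-2a_j|<\delta$, the derivative $G_0'$ has the sign of $y-2a_j$, and $G_0''(2a_j)>0$. So $2a_j$ is the unique global minimizer of $G_0$, and it is nondegenerate.

*Step 3: small $\eta$ and nearby $\xi$.* For small $\eta$, let $y_*$ be the solution of $V'(y_*-a_j)=\eta$ near $2a_j$. Then
$$G(y_*,\xi)=\partial_yG(y_*,\xi)=0\qquad\text{for all }\xi\in S. \tag{10}$$
On $M$, the function $G$ depends on $\beta$ only through $\eta$. As $(\eta,\xi)\to(0,\xi_0)$ with $\xi\in S$, we have $G(\cdot,\xi)\to G_0$ in $C^2$ on compact intervals. Large values of $|y|$ are controlled uniformly by (8).

Hence there are $\eta_0$ and a ball $\mathcal B\subset\ell^\perp$ about $\xi_0$ such that, for $|\eta|\le\eta_0$ and $\xi\in S\cap\mathcal B$:

- $y_*$ is the unique global minimizer of $G(\cdot,\xi)$, it is nondegenerate, and $|y_*-2a_j|<\delta$;
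- $G(y,\xi)\ge(1-\kappa)\max_\Gamma G$ whenever $|y-2a_j|\ge\delta$.

*Step 4: the remaining directions.* Choose a smooth $\phi$ on $\ell^\perp$ with $\phi(\xi_0)=0$ and $\phi\ge\|\xi-\xi_0\|^2$, and with $\phi\ge C_1+\max_\Gamma G$ outside $\mathcal B$. Set $f=G+\phi$.

By (8), $f-\Lambda$ is bounded below, and $f\ge\max_\Gamma f$ when $\xi\notin\mathcal B$. Together with Step 3, this proves (7), the growth conditions of Definition 1, and the uniqueness of the minimizer $(y_*,\xi_0)$. By (10), the Hessian of $f|_M$ there is block diagonal. Its blocks are $\partial_y^2G>0$ and the positive definite Hessian of $\phi|_S$. □

## IV. Trapping Under a Bounded Gain

For a constant gain, let $R_j$ denote the region of attraction of $x_j^*$ under the unperturbed field $U_\alpha^{f_j}$.

**Theorem 2.** *Let $g$ be $(N,\kappa)$-distorted and let the gain be a constant $\alpha\ge0$. There are admissible $f_1,\dots,f_N$, with $x_j^*\in\Gamma\cap\Sigma_j$ and satisfying (7), such that for every common initial point in $\mathbb R^n$, every perturbation and every time $t$:*

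1. *$x_j(t)\in\Sigma_j$ for at most one $j$;*
2. *$x_j(t)\in R_j$ for at most one $j$.*

*Moreover, there is $\sigma>0$ such that statement 1 remains true when each drift is changed by its own measurable term of norm at most $\sigma$.*

**Theorem 3.** *Let $g$ be $(2,\kappa)$-distorted and let $A\ge0$. There are admissible $f_1,f_2$, with $x_j^*\in\Gamma\cap\Sigma_j$ and satisfying (7), for which statement 1 of Theorem 2 holds for every gain with values in $[0,A]$.*

Both proofs rest on a scalar comparison.

**Lemma 3.** *Let $i<j$, and let $x_i,x_j$ be trajectories with the same initial point and the same perturbation. Put $z_k=\langle\ell,x_k\rangle-a_k$. Suppose that the $\ell$-component of the drift of $x_k$ is $u(z_k)+e_k(t)$, where $e_i\ge e_j$. Then $x_i(t)\in\Sigma_i$ and $x_j(t)\in\Sigma_j$ never hold together.*

*Proof.* The perturbation cancels in $d=z_i-z_j$, so $d$ is absolutely continuous. On any compact interval of existence, $z_i$ and $z_j$ are bounded. Hence, for some $L$,
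$$\dot d\ge u(z_i)-u(z_j)\ge-L|d|\quad\text{almost everywhere}.$$
Since $d(0)=a_j-a_i>0$, the function $d$ stays positive. The two inclusions would give $z_i<a_i+\delta<a_j-\delta<z_j$, a contradiction. □

*Proof of Theorem 2.* Apply Lemma 2 with $A=\alpha$. Put $\sigma=\eta_0/(2N)$, and let $f_j$ correspond to $\beta=\alpha b-2j\sigma$. By (4) and (6),
$$\langle\ell,U_\alpha^{f_j}\rangle=u(y-a_j)-2j\sigma .$$
Lemma 3 applies to every pair $i<j$, even after the drifts are changed by terms of norm at most $\sigma$. This proves statement 1 and its stability.

If $x_i(t)\in R_i$ and $x_j(t)\in R_j$, hold $W$ constant after time $t$. Both trajectories then converge to their global minimizers, which contradicts statement 1. □

*Proof of Theorem 3.* In Lemma 2, take $\beta_1=\sqrt{\eta_0^2+A^2b^2}$ and $\beta_2=-\beta_1$. For $0\le\alpha(t)\le A$, we have $\beta_1-\alpha(t)b\ge0$ and $\beta_2-\alpha(t)b\le0$ everywhere. Lemma 3 applies. □

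**Corollary 1.** *Suppose that Assumption 2 holds, $M$ is not affine, and the gain is constant. For every $N\ge2$ there are admissible $f_1,\dots,f_N$ such that, for every joint law of the initial point and the perturbation,*
$$\frac1N\sum_{j=1}^N\mathbb P\big(x_j(t)\in R_j\big)\le\frac1N\qquad\text{for all }t.$$
*The same bound holds with $\Sigma_j$ in place of $R_j$. In particular, no additive noise makes all the $x_j(t)$ converge in probability to their global minimizers.*

*Proof.* Combine Lemma 1 and Theorem 2, and take expectations. □

The bound is attained by guessing $j$ and steering $x_j$ to $x_j^*$.

**Remark 2.** *The examples are stable. If each $f_j$ is changed by a sufficiently small amount in the uniform $C^1$ norm, then its constrained global minimizers stay in $\Sigma_j$ by (7), and statement 1 still holds.*

**Remark 3.** *Start all runs at an endpoint of $\Gamma$. By (7), every run but one that converges to a feasible point retains at least the fraction $1-\kappa$ of its initial optimality gap. If some variable does not enter $g$, Lemma 1 allows $\kappa$ to be arbitrarily small, however slightly $M$ is curved.*

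**Remark 4.** *A version holds in discrete time. Take $\beta=\alpha b$ for every $j$, and start the $j$th run at $(a_j,\xi_0)$. Consider any iteration*
$$x^{k+1}=\sum_{i\le k}\big(\lambda_{ki}x^i+\mu_{ki}U_\alpha^f(x^i)\big)+\zeta^k,\qquad\sum_{i\le k}\lambda_{ki}=1,$$
*whose scalar coefficients and noise $\zeta^k$ are shared by the runs. This covers the Euler, explicit Runge–Kutta, heavy ball and Nesterov schemes. By induction, $\langle\ell,x_j^k\rangle-a_j$ does not depend on $j$. Hence $x_j^k\in\Sigma_j$ for at most one $j$.*

## V. Attraction to Global Minima

**Theorem 4.** *Every finite list is jointly solvable if $M$ is affine, if $\alpha(t)\to\infty$, or if $\inf_t\alpha(t)$ exceeds a threshold that depends on the list. In each case one can take $W=\int w$ with $w$ smooth and compactly supported.*

Assumption 2 is not needed here. We first solve the problem with a projected input.

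**Lemma 4.** *Given a finite list and neighborhoods $O_j\subset\mathbb R^n$ of the points $x_j^*$, there are $T>0$ and $v\in C_c^\infty((0,T);\mathbb R^n)$ such that, for every $j$, the solution of*
$$\dot p=P(p)\big(-\nabla f_j(p)+v(t)\big),\qquad p(0)=p_j, \tag{11}$$
*exists on $[0,T]$ and ends in $O_j$.*

*Proof.* We may take the $O_j$ open. We use three published facts.

- The fields $Pe_1,\dots,Pe_n$ on $M$ satisfy $\sum_i(Pe_i)^2=\Delta_M$ [9, Ch. 3].
- On a complete connected weighted manifold of finite measure $\mu$, the diffusion generated by the weighted Laplacian does not explode. At positive times, its law has a density in $L^2(\mu)$ [7, Chs. 7 and 11].
- For a Stratonovich equation with smooth compactly supported coefficients, the support of the law on $C([0,T])$ is the closure of the solutions obtained by replacing white noise with piecewise constant controls [14].

For $0<\theta\le1$, let $\mu_j$ be the probability measure on $M$ proportional to $e^{-f_j/\theta}$. By admissibility, there is $\gamma>0$ such that $f_j\ge f_j(x_j^*)+\gamma$ on $M\setminus O_j$. Comparison with the set where $f_j<f_j(x_j^*)+\gamma/2$ gives $\mu_j(M\setminus O_j)=O(e^{-\gamma/(2\theta)})$. Fix $\theta$ such that $\mu_j(O_j)>1-\frac1{2N}$ for all $j$.

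Drive the equations
$$dZ_j=-P\nabla f_j(Z_j)\,dt+\sqrt{2\theta}\,P(Z_j)\circ dB,\qquad Z_j(0)=p_j,$$
by one Brownian motion $B$ in $\mathbb R^n$. By the first fact, the generator of $Z_j$ is $\theta$ times the weighted Laplacian of $(M,\mu_j)$. The second fact applies because $M$ is closed in $\mathbb R^n$.

By the spectral theorem, the density of $Z_j(t)$ converges in $L^2(\mu_j)$ to an element of the kernel of the generator. This limit is constant since $M$ is connected, and it equals $1$ by conservation of mass. So, for large $T$, the events $Z_j(T)\in O_j$ hold together with probability greater than $1/2$.

With positive probability, all the paths also stay in some large open ball. These conditions define an open set of paths. Cut off the coefficients outside the ball and apply the third fact to the product system. This gives a piecewise constant control with the required property. A sufficiently close $L^1$ approximation in $C_c^\infty$ retains it. □

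*Proof of Theorem 4.* We remove the gain from the tangential motion by projecting along the restoring field, as in [11]. Given $x$, solve $\zeta'(s)=-Q(\zeta(s))g(x)$ with $\zeta(0)=x$, and set $\pi(x)=\zeta(1)$. This defines a smooth map on an open set $\Omega\supset M$.

Since $g(\zeta(s))=(1-s)g(x)$, we have $\pi(x)\in M$ and $\pi(\zeta(s))=\pi(x)$. Differentiating the last identity gives $D\pi\,Qg=0$. Also, $D\pi=P$ on $M$, and $\|x-\pi(x)\|=O(\|g(x)\|)$ locally.

Along a solution with a bounded input $w$, the variables $c=g(x)$ and $p=\pi(x)$ therefore satisfy
$$\dot c=-\alpha(t)c+J_g(x)w,\qquad \dot p=P(p)\big(-\nabla f_j(p)+w\big)+O(\|c\|). \tag{12}$$
The error is uniform on compact subsets of $\Omega$, with a constant that does not depend on the gain.

When $w=0$, the norm $\|c\|$ is nonincreasing. Near $x_j^*$, nondegeneracy shows that $\mathcal E=f_j(p)-f_j(x_j^*)$ satisfies
$$\dot{\mathcal E}\le-\lambda\mathcal E+C\|c\|^2$$
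for some $\lambda>0$. So there is an open neighborhood $O_j$ of $x_j^*$, independent of the gain, from which the unperturbed solution converges to $x_j^*$ whenever $c=0$ or $\int^\infty\alpha=\infty$. It suffices to bring all trajectories into these neighborhoods at the same time.

If $M$ is affine, then $P$ is constant on $M$. With $v$ from Lemma 4 and $w=Pv$, the solutions of (3) coincide with those of (11).

Suppose that $\alpha(t)\to\infty$. The unperturbed trajectories stay in compact sublevel sets of $f_j|_M$. Choose $t_k\to\infty$ such that $x_j(t_k)\to\bar p_j$ for all $j$. Take $v$ from Lemma 4 for the initial points $\bar p_j$, and set $w(t)=v(t-t_k)$.

As long as $x_j$ stays in a fixed compact neighborhood in $\Omega$ of its reference path (11), the first equation of (12) gives $\|c\|\le C/\inf_{t\ge t_k}\alpha(t)$. The second equation and Grönwall's inequality then show that the distance from $x_j(t_k+\cdot)$ to the reference path tends to zero uniformly as $k\to\infty$. For large $k$, the trajectory therefore stays in that neighborhood for time $T$ and ends in $O_j$.

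The same estimate with $t_k=0$ and $\bar p_j=p_j$ proves the third case. □

*Proof of Theorem 1.* Theorem 4 gives (c)⇒(a), and (a)⇒(b) is immediate. If (c) fails, then $M$ is not affine and the gain is bounded. Lemma 1 and Theorem 3 give two objectives that violate (b). □

## VI. Examples

### A. The parabola

Take the constraint $g(s,y)=s-\frac12y^2$ from [5] and a constant gain $\alpha>0$. Define
$$F(y)=\tfrac16y^6-\tfrac35y^5+\tfrac34y^4-y^3+y^2,\qquad f_\pm(s,y)=F(\pm y)+\alpha s\,g(s,y).$$
Here $F'(y)=(1+y^2)\,y(y-1)(y-2)$. Both polynomials $f_\pm$ are admissible. Each has a constrained local minimum of value $0$ at the origin. Their global minima have value $-8/15$ and lie at $(2,\pm2)$.

The $y$-component of (2) is
$$\frac{-y\,\partial_sf_\pm-\partial_yf_\pm+\alpha yg}{1+y^2}=u(y\mp1),\qquad u(z)=z-z^3,$$
where the partial derivatives are Cartesian. So the regions of attraction of the two global minima are $\{y>1\}$ and $\{y<-1\}$.

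From a common initial point, the comparison in Lemma 3 gives $y_+(t)-y_-(t)<2$ for all $t$ and all perturbations. The two trajectories are therefore never in these regions at the same time.

If the initial point is the origin and $W$ has the same law as $-W$, then $y_+$ and $-y_-$ have the same law. For the single objective $f_+$, every symmetric noise thus has success probability at most $1/2$ at every time.

### B. The role of Assumption 2

The outcome can depend on the values of $g$ far from the feasible set.

**Proposition 1.** *There are $g_0,g:\mathbb R^2\to\mathbb R$ that satisfy Assumption 1, have the same non-affine feasible set, and agree near it, such that $g_0$ satisfies Assumption 2, while for $g$ every list of two objectives is jointly solvable at every constant gain $\alpha>0$.*

*Proof.* Let $g_0(s,y)=s-h(y)$, where $h\ne0$ is smooth and supported in $[-1,1]$. We modify $g_0$ in the quadrant $\{s>1,\,y>2\}$, where $g_0=s$. Write $\mathbf n=\nabla g/\|\nabla g\|$. The aim is that, for every $d\ne0$ and every unit vector $\nu$, some $x$ satisfies
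$$\mathbf n(x)=\nu,\qquad\mathbf n(x+d)=-\nu,\qquad g(x)>0,\qquad g(x+d)>0. \tag{13}$$

Fix $(d_0,\nu_0)$. Choose germs of functions at $0$ and $d_0$ with gradients $\nu_0$ and $-\nu_0$. Choose their Hessians so that the angles of the two gradient fields have linearly independent differentials at these points. An orientation-preserving germ of a diffeomorphism fixing a point extends to a diffeomorphism supported in a small disc. Hence both function germs are realized, up to additive constants, by $s\circ\Psi$ for a compactly supported diffeomorphism $\Psi$.

By the implicit function theorem, the two equations in (13) are solvable for $s\circ\Psi$, with $x$ near $0$, for all $(d,\nu)$ in a neighborhood of $(d_0,\nu_0)$. Countably many such neighborhoods cover all pairs $(d,\nu)$. Translate the corresponding modifications, together with the points $x$ and $x+d$, into a locally finite family of disjoint discs in the quadrant. The resulting $g$ has no critical points. Its minimum on each disc is therefore attained on the boundary and is positive. This proves (13) and leaves $M$ unchanged.

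Now let $f_1,f_2$ be admissible. The input $w=\dot x-U_\alpha^{f_2}(x)$ makes the second trajectory follow any prescribed smooth path $x(t)$ from $p_2$. The difference $d=x_1-x_2$ then obeys
$$\dot d=Y_x(d):=U_\alpha^{f_1}(x+d)-U_\alpha^{f_2}(x).$$
At a point satisfying (13), both projected gradients are orthogonal to $\nu$, and the restoring terms give $\langle\nu,Y_x(d)\rangle>0$. Thus, at each $d\ne0$, finitely many of the vectors $Y_x(d)$ positively span the plane.

Compose their flows for nonnegative times. The derivative of this map at zero sends the nonnegative orthant onto the plane, so its image contains a neighborhood of $d$. The same holds for the reversed fields. Since the punctured plane is connected, piecewise constant choices of $x$ steer any nonzero $d$ to any other, and hence arbitrarily close to $x_1^*-x_2^*$.

Approximate such a choice in $L^1$ by uniformly bounded smooth paths from $p_2$ to $x_2^*$. Both trajectories then end in the neighborhoods $O_j$ of Section V, and we switch the input off.

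It remains to consider $d(0)=0$. Some $Y_x$ moves $d$ away from zero unless $U_\alpha^{f_1}\equiv U_\alpha^{f_2}$. In that case $f_1-f_2$ is constant on $M$, so $x_1^*=x_2^*$ and $d\equiv0$ suffices. □

## VII. Conclusion

Under Assumption 2 and with a nondecreasing gain, one additive perturbation can solve every finite list of objectives exactly when the feasible set is affine or the gain is unbounded. Otherwise, two objectives already defeat every perturbation. At a constant gain, the best success rate on a suitable list of $N$ objectives is $1/N$. A global guarantee for all admissible objectives on such a curved set therefore needs either a growing gain or a perturbation that depends on the state, such as the projected noise of [10].

The hard objectives depend on the bound for the gain, as Theorem 4 shows they must. We have not estimated the gain or the time needed for a given list. Without Assumption 2, pairs can be solvable on a curved set, and it remains open whether some longer list always fails.
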